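# Event-Triggered Algorithms for Perfectly Private Quantized Average Consensus with Order-Optimal Expected Transmissions on Every Feasible Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constant factors, the expected number of transmissions needed to compute the exact average of quantized states with perfect privacy against any $t$ curious nodes. The network is a synchronous, strongly connected digraph on $n$ nodes, known at design time, whose underlying undirected graph is $(t+1)$-connected. Curious nodes follow the protocol and observe only their own links, and silence costs nothing. For a fixed number of quantization levels, the optimal cost is
$$\Theta\Big(n+t^2\sum_v 1/d_v\Big),$$
where $d_v$ counts the nodes adjacent to $v$ in either direction. We also find the order for every number of levels. Link directions, bottlenecks and excess connectivity therefore do not affect the order. If all degrees are at least $t^2$, then $O(n)$ transmissions suffice in expectation, whereas a fixed transmission pattern needs $\Omega(nt)$. The main step is a sparsification theorem for arbitrary $(t+1)$-connected graphs. Our first algorithm, for bidirectional links, uses messages of logarithmic length. The second uses long messages and handles directed links and, when $n\ge 2t+1$, arbitrary functions of the states. The constants are large, and local computation is not counted.

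## I. Introduction

In quantized average consensus, each node of a network holds an integer, and all nodes must find the average by exchanging digital messages with their neighbors. Event-triggered algorithms save resources by transmitting only when a local condition holds. When the states are sensitive, the computation should also conceal them from curious participants. These two goals compete, because privacy is usually obtained through additional transmissions.

A common approach is to inject offsets that eventually cancel [2], [3]. Rikos, Charalambous, Johansson and Hadjicostis [1] combined integer offsets with event-triggered, finite-time averaging, so that curious nodes cannot infer a protected state exactly. In both of their algorithms, a node that seeks privacy sends an offset to every out-neighbor. Uniform modular offsets give the stronger guarantee of perfect privacy against $t$ colluding nodes, provided that the underlying graph is $(t+1)$-connected [4], [5]. Restricting the offsets to a sparse connectivity certificate [6] gives $O(nt)$ transmissions.

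Chor and Kushilevitz [7] proved that order $nt$ is optimal for modular sums when the transmission pattern is fixed. The $\Omega(nt)$ bounds of Damgård et al. [8] allow variable patterns but, as we understand their model, use channels that disclose message lengths and hence the pattern. Communication rates for long inputs are studied in [9]. Sparse random communication graphs [10] and the sparse shares of [11] reduce the cost by accepting a failure probability or some leakage.

In [1], however, curious nodes learn only from the data they receive. They cannot tell whether an event was triggered on somebody else's link. We ask how much this uncertainty can save on a given network, with no loss of exactness or privacy.

This paper makes three contributions:

- **i)** The optimal order of the expected number of transmissions, for every number of quantization levels and every strongly connected digraph with a $(t+1)$-connected underlying graph (Theorem 1). It depends on the digraph only through its degrees.
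- **ii)** A theorem showing that every $(t+1)$-connected graph contains a backbone of $O(n+t^2\sum_v1/d_v)$ edges that can replace a full connectivity certificate (Theorem 2).
- **iii)** Two algorithms that attain the bound. The second computes any function of the states within the same bound when $n\ge2t+1$.

Unlike the algorithms of [1], ours are designed with knowledge of the topology, of $t$, and of the range of the states. The lower bound allows the same knowledge.

### A. Algorithms with few transmissions

Both algorithms send ordinary offsets only along the backbone. The backbone is too sparse to protect every node. We construct it so that each node either cannot be cut off from its main component, or has a large set of neighbors of which only $O(t)$ can be cut off. A node of the second kind is protected by additive shares held by those neighbors. The shares are mostly zero, and only a nonzero share triggers a transmission.

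1. *The first algorithm lets each node deal its own shares.* This requires outgoing links.
2. *The second algorithm also uses incoming links.* A committee prepares the shares, and the neighbors send them to the node.

Giving up a few nodes in a sparse network is the idea behind almost-everywhere agreement and computation [12], [13]. Those works use specially chosen networks, whereas we must find the sparse network inside an arbitrary one. Our analysis of the shares builds on the link between secret sharing and polynomial approximation [14], [15], and on the use of Markov's inequality in [16].

### B. Application: power requests in smart grids

In the application of [1], households compute their total demand every day over a fixed network. The backbone depends only on the network and on $t$, so it can be built once and reused. With a fixed number of demand levels and at least $t^2$ neighbors per household in a $(t+1)$-connected network, each daily computation takes $O(1)$ expected transmissions per household on average.

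### C. Organization of the paper

Section II gives the background, and Section III states the problem and the main theorem. Sections IV and V present the two strategies. Section VI contains the lower bound and examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

### A. Notation

We write $\mathbb Z_q$ for the integers modulo $q$. The *weight* $|s|$ of a vector $s$ is its number of nonzero (or nonblank) entries. The symbols $O,\Omega,\Theta$ hide absolute constants, except when the number of quantization levels is declared fixed.

### B. Graph theory

The network is a strongly connected digraph $\mathcal G_d$ on a set $V$ of $n$ nodes. Its underlying simple undirected graph is $G$, and $d_v$ is the degree of $v$ in $G$. A graph is *$k$-connected* if it has more than $k$ nodes and stays connected whenever fewer than $k$ are deleted. We use five known facts.

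- **(G1)** (Menger; see [17].) In a graph or digraph, the maximum number of node-disjoint paths from one set to another equals the minimum size of a node set meeting all such paths. In a $k$-connected graph, if $v\notin S$ and $|S|\ge k$, there are $k$ paths from $v$ to $S$ that share only $v$ and meet $S$ only at their ends.
- **(G2)** (Mader; see [17].) A graph of average degree at least $4k$ has a $k$-connected subgraph.
- **(G3)** [6] A $k$-connected graph on $x$ nodes has a $k$-connected spanning subgraph with at most $kx$ edges.
- **(G4)** [18] The node sets that can be linked into a fixed set by disjoint paths are the independent sets of a matroid.
- **(G5)** [19], [20] Suppose that designated terminals in a multigraph remain mutually connected after the deletion of any $t$ or fewer edges and nonterminals. For any edge joining two nonterminals, either deleting it or contracting it preserves this property.

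The *core number* $c_v$ is the largest $k$ such that $v$ lies in a subgraph of $G$ of minimum degree at least $k$. Thus $v$ has at least $c_v$ neighbors of core number at least $c_v$.

**Lemma 1.** *The set $U_k=\{v:c_v\le k\}$ is incident with at most $k|U_k|$ edges. For every nonnegative nonincreasing function $g$,*
$$\sum_v g(c_v)\le2\sum_v g(d_v/4).$$

*Proof.* Repeatedly deleting nodes of current degree at most $k$ removes exactly $U_k$, which proves the first claim. Hence at least half the nodes of $U_k$ have degree at most $4k$, and $|U_k|\le2|\{v:d_v/4\le k\}|$. Integrating over the level sets of $g$ gives the second claim. ∎

### C. Node operation

Time is synchronous, and nodes have independent private randomness. At each step, on each outgoing link, a node either sends a finite message or stays silent. One message on one link is one *transmission*. Protocols must end with probability one.

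## III. Problem Formulation

Node $v$ has an initial state $y_v\in\{0,\dots,K-1\}$, where $K\ge2$. A *coalition* is a set $C$ of at most $t$ nodes, where $t\ge1$. Its members follow the protocol. Their *view* consists of their states, their randomness, and the messages on their own links, with the times at which these were sent.

**Definition 1.** A protocol computes $f(y)$ *exactly* if every node outputs $f(y)$ with probability one. It is *perfectly $t$-private* if, for every coalition $C$, the view of $C$ has the same law under any $y,y'$ with $y_C=y'_C$ and $f(y)=f(y')$. Its *cost* is the maximum over $y$ of the expected number of transmissions.

Let $M(\mathcal G_d,t,K)$ be the infimum of the costs of exact, perfectly $t$-private protocols for the average $\bar y=\frac1n\sum_vy_v$.

**Remark 1.** For $t\le n-2$, such a protocol can exist only if $G$ is $(t+1)$-connected. Suppose a coalition separates $G$, and place a single state $1$ on one side or on the other, with zeros elsewhere. The transcripts of the coalition have the same law in both cases. Combining the all-zero sides of two executions with equal transcripts gives an execution on the zero input with output $1/n$.

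For $N>0$, define
$$\varphi(N,t,K)=\min\big\{d\in\mathbb Z_{\ge1}:\ d\ge t\ \text{ or }\ (dN/t^2)^d\ge K\big\}.$$
This function is nonincreasing in $N$. Directly from the definition, for positive integers $a,b$,
$$\varphi(N/a,\,bt,\,K)\le ab^2\,\varphi(N,t,K),\tag{1}$$
and for $N\ge t$,
$$\max\{1,t^2/N\}\le\varphi(N,t,K)\le\lceil 2t^2/N+\log_2K\rceil.\tag{2}$$
Put
$$\Phi=\sum_v\varphi(d_v,t,K),\qquad \Psi=n+t^2\sum_v\frac1{d_v}.$$
If $G$ is $(t+1)$-connected, then (2) gives $\Psi\le2\Phi$, and $\Phi=\Theta(\Psi)$ for fixed $K$.

**Theorem 1.** *Let $t\ge1$ and $K\ge2$, and let $\mathcal G_d$ be a strongly connected digraph whose underlying graph is $(t+1)$-connected. In the model above:*

*(a) $M(\mathcal G_d,t,K)=\Theta(\Phi)$, with absolute constants.*

*(b) If all links are bidirectional, cost $O(\Phi)$ is attained with messages of $O(\log nK)$ bits in at most $2\operatorname{diam}(G)+2$ steps.*

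*(c) If $n\ge2t+1$, every function on $\{0,\dots,K-1\}^n$ has an exact, perfectly $t$-private protocol of cost $O(\Phi)$.*

The theorem follows from Propositions 1–3 below.

## IV. Sparse Offset Privacy-Preserving Strategy

### A. Initialization

The design has two parts, a backbone and a distribution for the shares.

**Theorem 2.** *Let $G$ be $(t+1)$-connected. There exist*

- *a set $H$ of $O(\Psi)$ edges,*
- *a set $\mathcal A$ of at least $\min\{n,2t+1\}$ nodes, called anchored, and*
- *for each $v\notin\mathcal A$, a set $R_v$ of at least $\max\{c_v/4,\,8t\}$ neighbors of $v$,*

*such that, for every coalition $C$, some connected component $W$ of $(V,H)-C$ satisfies*
$$\mathcal A\setminus C\subseteq W,\qquad |R_v\setminus W|\le3t\quad\text{for all }v\notin\mathcal A.\tag{3}$$

*Proof.* See Appendix A. ∎

No spare connectivity is assumed, so $G$ may have many separators of size exactly $t+1$. Requiring every node outside $C$ to lie in $W$ would take at least $n(t+1)/2$ edges. From now on, $W$ denotes the component associated with the coalition under discussion.

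**Lemma 2.** *Let $X$ be a set of $K$ elements of a finite abelian group $\Gamma$, and let $N>t$. There are distributions $\mu_x$ on $\Gamma^N$, $x\in X$, with rational probabilities, such that:*

1. *the entries of a sample from $\mu_x$ sum to $x$;*
2. *the joint law of any $t$ entries does not depend on $x$;*
3. *the expected weight is $O(\varphi(N,t,K))$.*

*Proof.* See Appendix B. ∎

For example, let $\Gamma=\mathbb Z_2$, $N=25$ and $t=2$, and put ones in $j$ uniformly chosen positions. For $x=0$, take $j=0$ or $4$ with probabilities $126/176$ and $50/176$. For $x=1$, take $j=1$ or $25$ with probabilities $175/176$ and $1/176$. The first two moments of $j$ agree, so any two entries reveal nothing about $x$. The expected weight is $25/22$.

### B. Algorithm description

Fix a root, a spanning tree of $\mathcal G_d$ directed toward it, and one directed away from it, both made of shortest paths. Suppose each node $u$ holds an element $a_u$ of a finite abelian group. The following *backbone summation* is the zero-sum offset method of [1], [4], restricted to $H$.

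1. For each edge of $H$, one endpoint that can transmit along it sends an independent uniform offset to the other.
2. Node $u$ forms $b_u$ from $a_u$ by adding the offsets it received and subtracting those it sent.
3. The values $b_u$ are added along the first tree, and the total is distributed along the second.

This takes $|H|+2(n-1)$ transmissions and gives every node $\sum_ua_u$.

**Algorithm 1: Private averaging with sparse offsets**

*Input:* the states, and a backbone in which every $R_v$ consists of out-neighbors of $v$. Arithmetic is in $\mathbb Z_q$, where $q=n(K-1)+1$.

1. Each $v\notin\mathcal A$ draws shares $(s_{v,u})_{u\in R_v}$ of $y_v$ by Lemma 2, with $X=\{0,\dots,K-1\}$ and threshold $3t$.
2. It transmits $s_{v,u}$ to $u$ if and only if $s_{v,u}\ne0$.
3. Each node $u$ lets $a_u$ be the sum of its received shares, plus $y_u$ if $u\in\mathcal A$.
4. The nodes run a backbone summation.

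*Output:* the total, read in $\{0,\dots,q-1\}$ and divided by $n$.

### C. Cost and privacy analysis

**Lemma 3.** *In a backbone summation, the law of the view of a coalition depends only on $\sum_ua_u$ and $(a_u)_{u\notin W}$.*

*Proof.* Give the coalition all the values $b_u$, and all offsets on edges with an endpoint outside $W$. Together with $(a_u)_{u\notin W}$, these determine its view. The disclosed offsets are uniform, and they and $(a_u)_{u\notin W}$ determine $b_u$ for $u\notin W$.

Now fix all offsets except those on a spanning tree of $W$. The remaining offsets correspond bijectively to the vectors $(b_u)_{u\in W}$ with sum $\sum_ua_u-\sum_{u\notin W}b_u$. Hence $(b_u)_{u\in W}$ is uniform among these vectors. ∎

**Proposition 1.** *Algorithm 1 is exact and perfectly $t$-private, and its cost is $O(\Phi)$.*

*Proof.* We have $\sum_ua_u=\sum_vy_v$ modulo $q$, and the integer sum is less than $q$. This proves exactness. By (1) and Lemma 1, the expected number of transmitted shares is at most a constant times
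$$\sum_v\varphi(c_v/4,3t,K)\le36\sum_v\varphi(c_v,t,K)=O(\Phi).\tag{4}$$
The summation costs $O(\Psi)=O(\Phi)$.

Fix a coalition $C$. By (3), each $v\notin C$ deals at most $3t$ shares to nodes outside $W$. Dealers are independent, so the joint law of all these shares does not depend on the states outside $C$. Every anchored node outside $W$ belongs to $C$. Hence these shares and the data of $C$ determine both $(a_u)_{u\notin W}$ and everything that $C$ sees in step 2. Lemma 3 completes the proof. ∎

Algorithm 1 applies to every bidirectional network, which proves Theorem 1(b). It also applies to every digraph with $n\le2t$, since then $\mathcal A=V$.

## V. Delegated Offset Privacy-Preserving Strategy

A node may have many in-neighbors and only one out-neighbor. Its shares must then travel toward it, and no other single node may know them all. We generate them by a joint computation. Throughout this section, $n\ge2t+1$.

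### A. Initialization

We use the following result of Ishai and Kushilevitz [21]. With pairwise private channels, $2t+1$ parties can compute any function on a finite domain exactly, with perfect privacy against $t$ passive parties, in a number of rounds bounded by an absolute constant.

**Lemma 4.** *Let $g$ be a randomized map, with finite domain and range and rational probabilities, that takes an argument from each node and returns a result to each node. It can be evaluated with $O(\Psi)$ transmissions so that the following holds for every coalition. Conditional on all arguments and results, the law of its view depends only on the arguments and results of the nodes outside $W$.*

*Proof.* First suppose that all pairs of nodes have private channels. Choose a committee of $2t+1$ anchored nodes. Write $g$ as a deterministic function of its arguments and a uniform seed in a cyclic group, and encode arguments and results in cyclic groups.

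Each node picks a uniform contribution to the seed and a uniform mask for its result. It splits these and its argument into uniform additive shares, one for each committee member. Using [21], the committee computes and announces the list of masked results, with the sum of the contributions as the seed.

By (3), $V\setminus W$ contains at most $t$ committee members. The shares they receive from $W$ are uniform, and the committee's computation reveals only the announced list. The entries of that list belonging to $W$ are uniformly masked. The seed contributions of $V\setminus W$ are independent of the seed. Thus the joint view of $V\setminus W$ has the stated property.

We now emulate the private channels. Run one backbone summation on vectors that have a slot for every round and every ordered pair $(i,j)$. In this slot $i$ contributes a uniform $\alpha$, node $j$ contributes a uniform $\beta$, and the other nodes contribute zero. From the total, $j$ learns $\alpha$. By Lemma 3, the keys $\alpha$ with $i,j\in W$ remain jointly uniform and independent of the coalition's view.

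In each emulated round, every message is masked by its key. All masked messages are collected along the first tree and distributed along the second, in $2(n-1)$ transmissions. Those between two nodes of $W$ look uniform, and the others carry messages in the view of $V\setminus W$. There are $O(1)$ rounds. ∎

Replace each $R_v$ by a subset of at least half its size that consists only of out-neighbors or only of in-neighbors. Call $v$ a *sender* or a *receiver* accordingly. Now $|R_v|\ge\max\{c_v/8,4t\}$.

### B. Algorithm description

**Algorithm 2: Private computation with delegated offsets**

*Input:* the states and a function $f$. Shares are drawn by Lemma 2, with $X=\Gamma=\mathbb Z_K$ and threshold $3t$.

1. Using Lemma 4, generate independently for every receiver $v$ a uniform $r_v\in\mathbb Z_K$ and shares $(s_{v,u})_{u\in R_v}$ of $r_v$. Return $s_{v,u}$ to $u$.
2. For every receiver $v$, each $u\in R_v$ transmits $s_{v,u}$ to $v$ if it is nonzero. Node $v$ adds these shares to obtain $r_v$.
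3. Every sender $v$ draws a uniform $r_v$ and its shares, and transmits each nonzero $s_{v,u}$ to $u$.
4. Node $v$ sets $z_v=y_v$ if it is anchored, and $z_v=y_v-r_v \bmod K$ otherwise.
5. Apply Lemma 4 again. Node $u$ supplies $z_u$ and all $s_{v,u}$ with $u\in R_v$. The evaluated map recovers $y_v=z_v+\sum_us_{v,u}\bmod K$ for every $v$, and returns $f(y)$ to every node.

*Output:* $f(y)$.

### C. Cost and privacy analysis

**Proposition 2.** *Algorithm 2 is exact and perfectly $t$-private, and its cost is $O(\Phi)$.*

*Proof.* Exactness is immediate. Steps 1 and 5 cost $O(\Psi)$, and steps 2 and 3 cost $O(\Phi)$ as in (4).

By Lemma 4, the view of $C$ can be generated from the following data:

- the value $f(y)$;
- for $v\in C$, the state $y_v$ and, if $v\notin\mathcal A$, the offset $r_v$ with all its shares;
- for $v\notin C\cup\mathcal A$, the value $z_v$ and the shares $s_{v,u}$ with $u\notin W$.

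Here we used that anchored nodes outside $C$ lie in $W$. In the last item there are at most $3t$ shares for each $v$, so they are independent of $r_v$. Hence $z_v$ is uniform and independent of them, whatever $y_v$ is. These variables are independent for different $v$. The law of the listed data therefore depends only on $y_C$ and $f(y)$. ∎

**Remark 2.** The messages of Algorithm 2 have bounded length, but we claim no polynomial bound. In a synchronous network, each message can be replaced by a single pulse whose timing encodes its content. Parts (a) and (c) of Theorem 1 thus also hold with one-bit messages, at the price of delay.

## VI. Lower Bound and Examples

### A. Lower bound

**Lemma 5.** *Let $N>t$, and consider $K$ distributions on vectors of length $N$ over a countable alphabet with a blank symbol. Suppose their supports are pairwise disjoint and their marginals on any $t$ coordinates agree. Then their common expected weight is $\Omega(\varphi(N,t,K))$.*

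*Proof.* See Appendix C. ∎

**Proposition 3.** *Under the assumptions of Theorem 1, every exact, perfectly $t$-private averaging protocol has cost $\Omega(\Phi)$.*

*Proof.* Fix $v$. For each of its $d_v$ neighbors, record the timed transcript exchanged with that neighbor, or a blank if nothing was exchanged. For $u\ne v$ and $0\le x<K$, let $y^{u,x}$ have $y_v=x$, $y_u=K-1-x$, and zeros elsewhere. By privacy against $\{v\}$, the law $\mu_x$ of the record under $y^{u,x}$ does not depend on $u$.

Given a set $C$ of $t$ neighbors, choose $u\notin C\cup\{v\}$, which is possible since $n\ge t+2$. Privacy against $C$ shows that the marginal of $\mu_x$ on $C$ does not depend on $x$.

The supports are disjoint. Indeed, the event that a given record occurs is the product of an event for $v$ and an event for the other nodes. If one record had positive probability under both $y^{u,x}$ and $y^{u,x'}$, it would also have positive probability when $v$ holds $x'$ and the others hold their states from $y^{u,x}$. The others would still output $(K-1)/n$, which forces $x=x'$.

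By Lemma 5, node $v$ exchanges messages with $\Omega(\varphi(d_v,t,K))$ neighbors in expectation. Now let $u$ have maximum degree. The input with $K-1$ at $u$ and zeros elsewhere is $y^{u,0}$ for every $v\neq u$. These nodes account for at least half of $\Phi$, and each transmission involves two nodes. ∎

**Remark 3.** It is essential that silence is unobserved on other nodes' links. Suppose the transmission pattern is fixed, or is part of every view. A record of weight at most $t$ would then be known in full to some coalition, so it would occur for every $x$. This contradicts disjointness, and at least $(n-1)(t+1)/2$ transmissions are needed.

### B. Examples

Let $K$ be fixed.

- Every $(t+1)$-connected $d$-regular network has cost $\Theta(n+nt^2/d)$, regardless of its girth or expansion.
- A chain of cliques of size $t^2+2$, with consecutive cliques joined by matchings of only $t+1$ edges, has cost $\Theta(n)$.
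- Making links one-way changes the cost by at most a constant factor, as long as the digraph stays strongly connected. This holds even if some nodes retain a single outgoing link.

## VII. Conclusions and Future Directions

For known synchronous networks in which curious nodes see only their own links, connectivity decides whether perfectly private exact averaging is possible. The degrees then determine the order of its expected cost. With an honest majority, the same number of transmissions suffices for every function of the states.

Three questions remain: whether the backbone can be built cheaply without knowledge of the topology, whether arbitrary digraphs admit optimal protocols that have both short messages and small delay, and how far the constants can be reduced.

## References

[1] A. I. Rikos, T. Charalambous, K. H. Johansson, and C. N. Hadjicostis, "Distributed event-triggered algorithms for finite-time privacy-preserving quantized average consensus," arXiv:2102.06778, 2021.

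[2] N. E. Manitara and C. N. Hadjicostis, "Privacy-preserving asymptotic average consensus," *European Control Conference*, 2013.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] N. Gupta, J. Katz, and N. Chopra, "Information-theoretic privacy in distributed average consensus," arXiv:1809.01794, 2018.

[5] S. Gade, J. Liu, and N. H. Vaidya, "A private and finite-time algorithm for solving a distributed system of linear equations," arXiv:2004.04680, 2020.

[6] H. Nagamochi and T. Ibaraki, "A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph," *Algorithmica*, vol. 7, 1992.

[7] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inform. Process. Lett.*, vol. 45, 1993.

[8] I. Damgård, J. B. Nielsen, R. Ostrovsky, and A. Rosén, "Unconditionally secure computation with reduced interaction," *EUROCRYPT*, 2016.

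[9] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

[10] J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, and M. Raykova, "Secure single-server aggregation with (poly)logarithmic overhead," *ACM CCS*, 2020.

[11] R. Bitar, M. Egger, A. Wachter-Zeh, and M. Xhemrishi, "Sparsity and privacy in secret sharing: A fundamental trade-off," arXiv:2308.06413, 2023.

[12] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, vol. 17, 1988.

[13] J. Garay and R. Ostrovsky, "Almost-everywhere secure computation," *EUROCRYPT*, 2008.

[14] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," *CRYPTO*, 2016.

[15] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, "Approximate degree, secret sharing, and concentration phenomena," arXiv:1906.00326, 2019.

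[16] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[17] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.

[18] H. Perfect, "Applications of Menger's graph theorem," *J. Math. Anal. Appl.*, vol. 22, 1968.

[19] H. R. Hind and O. Oellermann, "Menger-type results for three or more vertices," *Congr. Numer.*, vol. 113, 1996.

[20] C. Chekuri and N. Korula, "A graph reduction step preserving element-connectivity and packing Steiner trees and forests," *SIAM J. Discrete Math.*, vol. 28, 2014.

[21] Y. Ishai and E. Kushilevitz, "Perfect constant-round secure computation via perfect randomizing polynomials," *ICALP*, 2002.

[22] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, vol. 16, 1996.

## Appendix A: Proof of Theorem 2

We choose a set $T$ of $O(\Psi/t)$ nodes, attach most other nodes to it with a constant number of random edges each, and make $T$ inseparable by $t$ deletions.

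Put
$$\tau=2t+1,\quad k_0=2^{20}\tau,\quad J=\lceil\log_2\tau\rceil,\quad V^*=\{v:c_v\ge k_0\}.$$
By Lemma 1, $\sum_vt^2/c_v=O(\Psi)$. Each node outside $V^*$ contributes $\Omega(t)$ to this sum, so
$$t\,|V\setminus V^*|=O(\Psi).\tag{5}$$
By Lemma 1 again, $O(\Psi)$ edges are incident with $V\setminus V^*$. Put all of them in $H$. If $V^*$ is empty, take $\mathcal A=V$ and the proof is complete. Assume from now on that it is not.

**Step 1: Scales and the set $T$.** For $v\in V^*$, let its *scale* $k_v$ be the largest number $2^jk_0\le c_v$ with $j\in\mathbb Z_{\ge0}$, and let its *level* be $\min\{j,J\}$. Node $v$ has at least $k_v$ neighbors of scale at least $k_v$. Choose a set $P_v$ of $k_v/2$ of them as follows.

- If at least $k_v/2$ have a higher level than $v$, choose $P_v$ among these and call $v$ *rising*. All nodes of $P_v$ then have scale at least $2k_v$.
- Otherwise choose $P_v$ within the level of $v$, and call $v$ *flat*.

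Put each node of level $j$ in $T$ independently with probability $2^{-14-j}$. For a flat node $v$, the expected size of $T\cap P_v$ is at least $32\tau$. By the Chernoff bound, this size is below $16\tau$ with probability at most $e^{-4\tau}$. Whenever that happens, add $16\tau$ nodes of $P_v$ to $T$.

The sampling probability of $v$ is at most $128\tau/c_v+1/\tau$. Hence $\tau\,\mathbb E|T|=O(\Psi)$, and we fix an outcome with
$$\tau|T|=O(\Psi).\tag{6}$$
For each flat $v$, fix a set $Q_v\subseteq T\cap P_v$ of size $16\tau$. The highest nonempty level contains only flat nodes, so $|T|\ge16\tau$.

**Step 2: Random arcs.** Every $v\in V^*$ makes ten uniform draws from $P_v$. Every flat $v$ also makes ten uniform draws from $Q_v$. All draws are independent, and each creates an arc from $v$ to the drawn node.

Call a set $A\subseteq V^*$ *trapped* if some set $Z$ of at most $\tau$ nodes, disjoint from $A$, meets every directed path from $A$ to $T$, including paths of length zero.

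**Lemma 6.** *Let $s=2^i\tau$ and $\kappa=2^jk_0$, with integers $i,j\ge0$ and $s\le2^{-12}\kappa$. Let $A$ consist of $s$ nodes of scale at least $\kappa$. Let $B$ be a set of at most $s$ nodes, disjoint from $A$. Conditional on any values of the draws made by $B$,*
$$\Pr(A\text{ is trapped})\le(128s/\kappa)^{2s}.$$

*Proof.* We use downward induction on $s$. The claim is vacuous for $s>n$. Since $\kappa/s$ is a power of two, either $s=2^{-12}\kappa$ or $2s\le2^{-12}\kappa$.

Suppose first that $s=2^{-12}\kappa$ and at least half of $A$ is flat. Expose $5s$ draws from the sets $Q_v$, $v\in A$. If $A$ is trapped, they all lie in $Z$. At least $4s$ of them must then repeat an earlier value at a time when at most $\tau$ values have appeared. Each such repetition has conditional probability at most $1/16$. The probability is therefore at most
$$2^{5s}16^{-4s}\le2^{-10s}=(128s/\kappa)^{2s}.$$

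In the remaining cases, expose $5s$ draws from the sets $P_v$, $v\in A$, chosen as follows.

- If $2s\le2^{-12}\kappa$, use any such draws and put $\kappa'=\kappa$.
- Otherwise at least half of $A$ is rising. Use draws of rising nodes and put $\kappa'=2\kappa$.

In both cases the drawn nodes have scale at least $\kappa'$, and $2s\le2^{-12}\kappa'$.

Call a draw *old* if it lies in $A\cup B$ or repeats an earlier exposed draw. Each draw is old with conditional probability at most $7s/(\kappa/2)$. Thus at least $2s$ draws are old with probability at most $2^{5s}(14s/\kappa)^{2s}$.

Otherwise there are at least $3s$ distinct drawn nodes outside $A\cup B$. If $Z$ traps $A$, then $2s$ of these nodes avoid $Z$, since $|Z|\le\tau\le s$, and $Z$ traps them too. There are at most $2^{5s}$ choices for these $2s$ nodes. Condition on all draws of $A\cup B$, and apply the induction hypothesis to each choice with parameters $2s$ and $\kappa'$.

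Writing $x=128s/\kappa\le1/32$, we obtain the bound
$$2^{5s}\Big(\frac{14x}{128}\Big)^{2s}+2^{5s}(2x)^{4s}\le x^{2s}\big(0.39^s+0.5^s\big)\le x^{2s}.\qquad∎$$

Call $v\in V^*$ *bad* if $P_v$ contains a trapped set of size $\tau$, and *good* otherwise. By Lemma 6,
$$\Pr(v\text{ is bad})\le\Big(\frac{ek_v}{2\tau}\Big)^{\tau}\Big(\frac{128\tau}{k_v}\Big)^{2\tau}\le32^{-\tau}.$$
Fix draws for which there are at most $32^{-\tau}n$ bad nodes. By definition, every good $v$ has the following property.

**(P)** For every $Z$ with $|Z|\le\tau$, all but at most $\tau-1$ nodes of $P_v\setminus Z$ have a directed path to $T$ that avoids $Z$.

**Step 3: Disjoint paths to $T$.** If $v$ is good, then (P), the inequality $|P_v|\ge2\tau$ and (G1) give $\tau+1$ disjoint directed paths from $P_v$ to $T$.

If $v$ is bad, we add such paths. Place $\tau+1$ tokens on distinct nodes of $P_v$. While some token is outside $T$, choose one of lowest level among these, say at $u$. Move it to an unoccupied node of $P_u$ if $u$ is rising, or of $Q_u$ if $u$ is flat, and add the corresponding arc.

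A vacated node is outside $T$, and every later move goes either into $T$ or to a level above that node. It is therefore never entered again, and the paths are disjoint. Each has at most $J+1$ arcs. Over all bad nodes, this adds at most $32^{-\tau}n(\tau+1)(J+1)=O(n)$ arcs.

Let $H_0$ be the graph on $V^*$ formed by all the arcs with their directions ignored. Put its $O(n)$ edges in $H$. We have shown:

**(L)** For every $v\in V^*$, the graph $H_0$ contains $2t+2$ disjoint paths from $P_v$ to $T$ along which the level never decreases.

At most one of these paths contains $v$. For every bad node $v$, and every rising node $v\in T$, add to $H$ the edges from $v$ to the first nodes of $t+1$ paths that avoid $v$. Such a node now has $t+1$ paths to $T$ that share only $v$. If $v$ is rising, they end at higher levels. By (6), this adds $O(\Psi)$ edges.

**Step 4: Connecting $T$.** Treat each level $j$ separately. Let $T_j$ be the part of $T$ at that level, and let $U$ initially be its set of flat nodes. While $U$ is nonempty, do the following.

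- If some $u\in U$ has $t+1$ neighbors in $T_j\setminus U$, add $t+1$ such edges to $H$ and remove $u$ from $U$.
- Otherwise, since $Q_u\subseteq T_j$ for each $u\in U$, the graph $G[U]$ has minimum degree at least $16\tau-t\ge4(t+1)$. By (G2) and (G3), it contains a $(t+1)$-connected subgraph on some set $X$ with at most $(t+1)|X|$ edges. Add these edges to $H$, call $X$ a *block*, and remove it from $U$.

This adds at most $(t+1)|T|$ edges in total. The highest nonempty level produces at least one block.

Next we join the blocks by a forest. Form an auxiliary graph from $G$ by adding, for each block, a terminal adjacent to all nodes of that block. The terminals remain connected after any $t$ nodes of $G$ are deleted, because $G$ stays connected and every block retains a node. The same holds if some deletions are edges, since every edge has a nonterminal endpoint that could be deleted instead.

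Apply (G5) repeatedly, discarding loops, until no edge joins two nonterminals. The contracted edges form a forest in $G$, whose trees (possibly single nodes) correspond to the remaining nonterminals. Add this forest, which has fewer than $n$ edges, to $H$.

Fix a coalition $C$. It meets at most $t$ of the trees, so the terminals remain connected through trees disjoint from $C$. For each block $X$, the set $X\setminus C$ is nonempty and connected in $(V,H)-C$. A passage through a terminal can therefore be replaced by a path inside its block. Hence all sets $X\setminus C$ lie in one component $W$ of $(V,H)-C$.

It follows that
$$T\setminus C\subseteq W.\tag{7}$$
To see this, proceed from the highest level downward. A rising node of $T\setminus C$ has a path avoiding $C$ to a node of $T$ at a higher level, by Step 3. Then take the flat nodes of $T\setminus C$ at the current level in their order of removal from $U$. Each either lies in a block or is joined to $t+1$ nodes already treated, one of which is outside $C$.

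**Step 5: Nodes outside $V^*$.** Let $v\notin V^*$. By (G1), there are $t+1$ paths from $v$ to $V^*$ that share only $v$ and meet $V^*$ only at their ends. All their edges are already in $H$. Let $S$ be the set of their ends.

Consider the matroid (G4) of sets that can be linked into $T\setminus S$ in $H_0-S$. By (L), each set $P_u\setminus S$ with $u\in S$ has rank at least $(2t+2)-(t+1)=t+1$. By the matroid augmentation property, we can successively choose distinct nodes $u'\in P_u\setminus S$, one for each $u\in S$, that form an independent set.

Add the $t+1$ edges $uu'$ to $H$. Now $v$ has $t+1$ paths to $T$ in $H$ that share only $v$. By (5), doing this for all $v\notin V^*$ adds $O(\Psi)$ edges. Adding edges can only enlarge $W$, so (7) remains true.

**Step 6: Conclusion.** We have $|H|=O(\Psi)$. Let $\mathcal A$ consist of $T$, the bad nodes, and $V\setminus V^*$. Then $|\mathcal A|\ge2t+1$, and (7) with the paths of Steps 3 and 5 gives $\mathcal A\setminus C\subseteq W$.

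Every other node $v$ is good. Put $R_v=P_v$, so that $|R_v|=k_v/2\ge\max\{c_v/4,8t\}$. By (7) and (P) with $Z=C$,
$$|R_v\setminus W|\le t+(\tau-1)=3t.\qquad∎$$

## Appendix B: Proof of Lemma 2

Write $\varphi=\varphi(N,t,K)$, $h=2^{34}\varphi$ and $L=4h$. If $L>t$, use $t+1$ uniform additive shares in fixed positions. Assume therefore that $L\le t$. Then $\varphi<t$, so $(\varphi N/t^2)^\varphi\ge K$. Put
$$B=\lfloor N/L\rfloor,\quad b=\lfloor t/h\rfloor,\quad r=\lfloor B/(4b^2)\rfloor,\quad\eta=4/r.$$
We have $B/(4b^2)\ge hN/(32t^2)\ge1$, so $r\ge hN/(64t^2)$. Consequently
$$\eta\le1,\qquad \eta^h\le2^{-26h}/K.\tag{8}$$

**Step 1: An interpolation formula.** Let $p$ be a polynomial of degree at most $b$, and let $\Lambda=\max_{[0,B]}|p|$. Markov's polynomial inequality gives $|p'|\le2b^2\Lambda/B\le\Lambda/(2r)$ on $[0,B]$. Every point of this interval is within $r$ of an integer in $[r,B]$, so
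$$|p(1)|\le\Lambda\le2\max_{j\in\{r,\dots,B\}}|p(j)|.$$
By linear duality, there are coefficients $\lambda_j$ with $\sum_j|\lambda_j|\le2$ and $p(1)=\sum_{j=r}^B\lambda_jp(j)$ for all such $p$. Apply this to $p(z)=(g(z)-g(0))/z$. We obtain numbers $e_0,\dots,e_B$ such that, for every polynomial $g$ of degree at most $b$,
$$g(1)-g(0)=\sum_je_jg(j),\qquad\sum_j|e_j|\le\eta,\qquad\sum_jj|e_j|\le2.\tag{9}$$

**Step 2: Products of differences.** We work with signed measures on $\Gamma^N$. Products denote convolution, $\delta_s$ is the unit mass at $s$, and $\delta=\delta_0$. The measures whose marginals on all sets of $t$ coordinates vanish form an ideal $\mathcal I$. Define
$$|\nu|_0=\sum_s|\nu(s)|,\qquad|\nu|_1=\sum_s|\nu(s)|\,|s|,\qquad\|\nu\|=|\nu|_0+|\nu|_1/L.$$
Then $|\nu\nu'|_1\le|\nu|_1|\nu'|_0+|\nu|_0|\nu'|_1$, and $\|\cdot\|$ is submultiplicative. Let $\|\nu\|_*$ be the least norm of a measure congruent to $\nu$ modulo $\mathcal I$.

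Choose $L$ disjoint groups of $B$ coordinates. Let $\pi_i(\gamma,j)$ be the law of the vector equal to $\gamma$ on a uniform $j$-subset of group $i$ and zero elsewhere. For $\gamma_i\in\Gamma$, put
$$\Delta_i=\pi_i(\gamma_i,1)-\delta,\qquad E_i=\sum_je_j\pi_i(\gamma_i,j),\qquad\psi_i=\Delta_i-E_i.$$
Under $\pi_i(\gamma_i,j)$, the probability of a pattern on at most $b$ coordinates is a polynomial in $j$ of degree at most $b$. By (9), $\psi_i$ has zero marginal on any set that meets group $i$ in at most $b$ coordinates. Since $h(b+1)>t$, a product of $h$ factors $\psi_i$ from distinct groups belongs to $\mathcal I$.

Expand a product of $2h$ factors $\Delta_i=\psi_i+E_i$ from distinct groups. Every term outside $\mathcal I$ has at least $h+1$ factors $E_i$. We have $|E_i|_0\le\eta$, $|E_i|_1\le2$ and $|\psi_i|_0,|\psi_i|_1\le3$, so each such term has norm at most $2\cdot9^h\eta^h$. There are at most $4^h$ terms. After multiplying by up to $2h$ further factors of norm at most $3$, the product $\Pi$ satisfies
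$$\|\Pi\|_*\le\zeta:=2\cdot324^h\eta^h.\tag{10}$$
The same bound holds after averaging over the $\gamma_i$.

**Step 3: Approximate sharings.** Let $U_i$ be the average of $\pi_i(\gamma,1)$ over $\gamma\in\Gamma$, and put $U^I=\prod_{i\in I}U_i$. Let $\sigma_{I,z}$ be the average of $\prod_{i\in I}\pi_i(\gamma_i,1)$ over all tuples with sum $z$. This is a probability measure on vectors of sum $z$ and weight at most $L$.

Expand $\prod_{i\in I}(\delta+\Delta_i)$. Every proper subtuple of the $\gamma_i$ is uniform even when the sum is prescribed, so only the full product distinguishes $\sigma_{I,z}$ from $U^I$. By (10),
$$\|\sigma_{I,z}-U^I\|_*\le2\zeta\qquad(|I|\ge2h).\tag{11}$$

Next expand $\delta=\prod_{i=1}^L\big(U_i-(U_i-\delta)\big)$. Discard the terms with at least $2h$ factors $U_i-\delta$, using (10), and expand the rest. This gives
$$\Big\|\delta-\sum_{|I|>2h}w_IU^I\Big\|_*\le2^L\zeta,\qquad\sum_I|w_I|\le3^L.$$
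Define
$$\alpha_z=\sum_{w_I>0}w_I\sigma_{I,z},\qquad\beta_z=\sum_{w_I<0}|w_I|\sigma_{I,z},\qquad\beta=\sum_{w_I<0}|w_I|U^I.$$
The measures $\alpha_z$ and $\beta_z$ are nonnegative, supported on vectors of sum $z$, and of norm at most $2\cdot3^L$. With $\xi=3^{L+1}\zeta$, inequality (11) gives
$$\|\alpha_z-\delta-\beta\|_*\le\xi,\qquad\|\beta_z-\beta\|_*\le\xi.\tag{12}$$
By (8),
$$4\cdot3^LK\xi\le24\,\big(81^2\cdot324/2^{26}\big)^h\le1.\tag{13}$$

**Step 4: Removing the error.** We maintain nonnegative measures $\mu_x$ supported on sum $x$, and signed errors $\varepsilon_x$, such that all $\mu_x+\varepsilon_x$ are congruent modulo $\mathcal I$. Start with $\mu_x=\sigma_{\{1,\dots,L\},x}$. By (11), we may take $\|\varepsilon_x\|\le\xi$.

In one round, remove every atom $c\delta_s$ of every $\varepsilon_x$ and compensate as follows, where $\Sigma s$ is the sum of the entries of $s$.

- If $c>0$, add $c\,\delta_s\alpha_{x-\Sigma s}$ to $\mu_x$, and add $c\,\delta_s\beta_{x'-\Sigma s}$ to each $\mu_{x'}$ with $x'\ne x$.
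- If $c<0$, do the same with $|c|$ in place of $c$, and with $\alpha$ and $\beta$ interchanged.

Nonnegativity and the support conditions are preserved. By (12), all $K$ congruence classes change by the same measure, up to a new error of norm at most $\xi\|c\delta_s\|$ each. This common measure is $c\,\delta_s\beta$ in the first case and $|c|\,\delta_s(\delta+\beta)$ in the second.

The total error $\sum_x\|\varepsilon_x\|$ starts at no more than $K\xi$, and each round multiplies it by at most $K\xi\le1/2$. By (13), the measures added to any $\mu_x$ over all rounds have total norm at most $2\cdot3^L\cdot2K\xi\le1$.

The limits $\mu_x$ are therefore congruent, have a common mass of at least $1$, and have norm at most $3$. After normalization they satisfy properties 1 and 2, with expected weight at most $2L$. All these requirements are linear constraints with rational coefficients, so they also have a rational solution. ∎

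## Appendix C: Proof of Lemma 5

We use a polynomial with prescribed zeros and a Chebyshev-type factor, in the manner of [22].

Denote the distributions by $\mu_x$ and their common expected weight by $w$. At most one support contains the blank vector, so $w\ge1$. Put $d=\lfloor4w\rfloor$. Under each $\mu_x$, the weight is at most $d$ with probability at least $3/4$. If $9d\ge t$, then $\varphi(N,t,K)\le9d$ and we are done.

Otherwise let $a$ be the largest odd integer with $3da\le t$, so that $a\ge t/(9d)$. Define a polynomial $g$ of degree $(a-1)/2$ by
$$g(N\sin^2\theta)=\frac{\sin a\theta}{a\sin\theta}.$$
Then $g(0)=1$ and $g(z)^2\le N/(a^2z)$ for $0<z\le N$. The polynomial
$$p(z)=\binom{z-1}{d}^2g(z)^{6d}$$
is nonnegative, has degree $3da-d\le t-d$, equals $1$ at $0$, and vanishes at $1,\dots,d$.

Write $s'\preceq s$ if $s'$ is obtained from $s$ by blanking some entries, and define
$$F_x(s)=\sum_{\substack{s'\preceq s,\ |s'|\le d\\ s'\in\operatorname{supp}\mu_x}}p(|s|-|s'|).$$
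Grouping terms by the nonblank positions of $s'$ shows that $F_x$ is a finite sum of bounded functions of at most $t$ coordinates each. Its expectation is therefore the same under all $K$ distributions. This expectation is at least $3/4$, because $F_x\ge0$ everywhere and $F_x(s)\ge1$ whenever $s\in\operatorname{supp}\mu_x$ and $|s|\le d$.

The supports are disjoint, so
$$\sum_xF_x(s)\le\sum_{j\le\min\{d,|s|\}}\binom{|s|}{j}\,p(|s|-j).$$
Put $z=|s|-j$. A term with $z=0$ equals $1$, and terms with $1\le z\le d$ vanish. A term with $z>d$ is at most
$$\Big(\frac{2ez}{d}\Big)^d\Big(\frac{ez}{d}\Big)^{2d}\Big(\frac{N}{a^2z}\Big)^{3d}\le2^d\Big(\frac{81e\,dN}{t^2}\Big)^{3d}.$$
There are at most $d+1\le2^d$ terms. Taking expectations gives
$$\tfrac34K\le1+4^d\big(81e\,dN/t^2\big)^{3d}.$$
Since $K\ge2$ and $d\ge4$, this implies $K\le(441\,dN/t^2)^{3d}$. In particular the base exceeds $1$, so the inequality also holds with exponent $441d$. Hence $\varphi(N,t,K)\le441d\le1764w$. ∎
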